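# Lifted Cycle Inequalities for the Asymmetric Traveling Salesman Problem: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two general theorems of Balas and Fischetti on lifted cycle inequalities for the asymmetric traveling salesman polytope. Both concern a non-Hamiltonian cycle in a complete digraph. (i) A set of chords can all receive coefficient 2 if and only if it has no crossing pair and forms no noose with the cycle. We prove this by counting the regions into which chords cut a disc. (ii) The family has members of unbounded Chvátal rank. We prove this with an explicit fractional point, which shows that every cycle of even length $2m\ge4$ has a lifted inequality of rank at least $m-1$.

## 1 Introduction

Sequential lifting of cycle inequalities was introduced by Grötschel and Padberg [5] as a source of facets of the monotone asymmetric traveling salesman (ATS) polytope. Balas and Fischetti [1] studied the resulting family systematically, and White [6] extended their results to the time-dependent problem. Two theorems are central to [1]: the characterization of 2-liftable chord sets (Theorem 2.1 there) and the unboundedness of the Chvátal rank (Theorem 5.1 there). We reprove both in full.

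- (i) The substantial half of the characterization is proved in [1] by an induction that splits the cycle along a chord, builds two smaller instances, and traces their nooses back to the original one. We replace this by one count: $q$ disjoint segments cut a disc into $q+1$ regions, and a region without a node is a noose.
- (ii) The rank theorem is proved in [1] by showing that every derivation of certain inequalities uses exponentially many constraints, and then invoking a general theorem of Chvátal, Cook and Hartmann [2] that relates rank to the length of derivations. We avoid derivations and that theorem altogether. We also obtain a linear bound, whereas such counting loses a logarithmic factor.

Several ingredients are not new. Lemma 1.1, the violating arc sets in part (a) of the proof of Theorem 2.1, and the chord set and subtours of Section 3 come from [1]. The half-integral rounding argument of Section 3 is due to Chvátal, Cook and Hartmann [2], who also proved linear rank bounds for traveling salesman relaxations as a whole; see also [3, 4]. What we add is the region count, and the observation that the rounding argument applies directly to these particular facets. Every step is proved below.

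Let $G=(N,A)$ be the complete loopless digraph on $n$ nodes. Write $\gamma(S)$ for the set of arcs with both ends in $S$, and $x(F)=\sum_{e\in F}x_e$. Let $K$ be the set of nonnegative $x\in\mathbb R^A$ that have indegree and outdegree at most 1 at each node and satisfy the subtour elimination constraints (SECs)

$$x(\gamma(S))\le |S|-1,\qquad S\subset N,\quad 2\le |S|\le n-1 .$$

The monotone ATS polytope is the convex hull of the 0-1 points of $K$.

Throughout, $C$ is a directed cycle on nodes $1,\dots,k$, read modulo $k$, with arcs $(i,i+1)$ and $3\le k\le n-1$. The other arcs joining nodes of $C$ are its *chords*, and $R$ denotes their set. A set $F\subseteq C\cup R$ is *feasible* if its incidence vector lies in $K$, that is, if $F$ is a union of node-disjoint directed paths.

A *lifted cycle inequality* $\alpha x\le k-1$ is obtained from $x(C)\le k-1$ by treating the chords in some order. Each chord gets the largest coefficient that keeps the inequality valid for all feasible sets made of arcs of $C$, that chord, and earlier chords. Arcs outside $C\cup R$ have coefficient 0. A set $H\subseteq R$ is *2-liftable* if some order gives coefficient 2 to every chord of $H$. For $F\subseteq C\cup H$, define the *weight*

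$$w(F):=|F\cap C|+2|F\cap H|.$$

**Lemma 1.1** *A set $H\subseteq R$ is 2-liftable if and only if every feasible $F\subseteq C\cup H$ has weight at most $k-1$.*

**Proof.** Necessity holds because lifted inequalities are valid. For sufficiency, lift the chords of $H$ first. By hypothesis each in turn can be given coefficient 2. No chord $(a,b)$ can be given more, since it forms a feasible set with the $k-3$ arcs of $C\setminus\{(a,a+1),(b-1,b),(b,b+1)\}$. $\square$

Section 2 proves the characterization, and Section 3 proves the rank bound. The two sections are independent.

## 2 Chord Sets with Coefficient Two

We use the terminology of [1]. Two chords are *compatible* if they have different tails, have different heads, and do not form a 2-cycle. Relative to a chord $(a,b)$, the nodes $b,b+1,\dots,a$ are *internal* and the nodes $a+1,\dots,b-1$ are *external*. A chord $(c,d)$ *crosses* $(a,b)$ if the two are compatible and exactly one of $c,d$ is internal.

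A *noose* is a simple cycle, alternating in direction, formed by $r\ge2$ arcs of $C$ and $r$ pairwise noncrossing chords. Thus it consists of

$$\text{arcs }(u_j,u_j+1)\quad\text{and chords }(u_{j+1},u_j+1),\qquad j=1,\dots,r,$$

where $u_{r+1}=u_1$ and the $2r$ nodes $u_j,\ u_j+1$ are distinct.

**Theorem 2.1** (Balas and Fischetti [1]) *A set $H\subseteq R$ is 2-liftable if and only if no two of its chords cross and $C\cup H$ contains no noose.*

**Proof.** We apply Lemma 1.1 in both directions.

(a) Necessity. In each forbidden configuration we find a feasible set of weight at least $k$.

Suppose $(c,d)$ crosses $(a,b)$. Obtain $F$ from $C$ by adding both chords and deleting $(a,a+1)$, $(b-1,b)$, $(c,c+1)$ and $(d-1,d)$. All indegrees and outdegrees are at most 1, and $w(F)\ge k$. Reversing all arcs if necessary, assume that $c$ is internal and $d$ external. No arc of $F$ leaves the set of external nodes, so $(c,d)$ lies on no directed cycle of $F$. Both directed cycles of $C\cup\{(a,b)\}$ use the deleted arc $(c,c+1)$, because $c$ is internal and $c\ne a$. Hence $F$ is feasible.

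Given a noose, obtain $F$ from $C$ by adding its $r$ chords and deleting both arcs of $C$ at each $u_j$. Again all indegrees and outdegrees are at most 1, and $w(F)\ge k$. No arc of $F$ enters the tail of a chord of $F$, and $C\not\subseteq F$. Hence $F$ is feasible.

(b) Sufficiency. Let $F\subseteq C\cup H$ be feasible, with $q$ chords. These chords are pairwise compatible and noncrossing. Place node $i$ at position $i$ on a circle of circumference $k$, and draw each chord $(a,b)$ of $F$ as the straight segment

$$\text{from}\quad a+\tfrac13\quad\text{to}\quad b-\tfrac13 .$$

The $2q$ endpoints are distinct. The segment of $(a,b)$ separates its internal nodes from its external nodes. For any other chord $(c,d)$ of $F$, the points $c+\frac13$ and $d-\frac13$ lie on the same sides of this segment as $c$ and $d$, respectively. Since the chords do not cross, the segments are disjoint. They therefore cut the disc into $q+1$ convex regions.

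*No arc of $F$ joins nodes in different regions.* The two ends of a chord of $F$ are both internal to that chord, and are on the same side of every other segment. If $(i,i+1)\in F$, then no chord of $F$ has tail $i$ or head $i+1$, so no segment ends between $i$ and $i+1$.

*Every region contains a node.* The boundary of a region without nodes would alternate between segments and middle thirds $[u_j+\frac13,\,u_j+\frac23]$ of the circle, for distinct $u_1,\dots,u_r$ in cyclic order. The segment joining $u_{j+1}+\frac13$ to $u_j+\frac23$ represents the chord $(u_{j+1},u_j+1)$. A chord is not an arc of $C$, so $r\ge2$. A chord is not a loop, so $u_{j+1}\ne u_j+1$, and by the cyclic order all $2r$ nodes are distinct. This is a noose, which is excluded.

Thus $F$ is a forest on $k$ nodes with at least $q+1$ components, and

$$w(F)=|F|+q\le (k-q-1)+q=k-1. \qquad\square$$

## 3 Lifted Cycle Inequalities of Large Rank

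Put $K^0:=K$. Let $K^{t+1}$ consist of the points that satisfy $cx\le\lfloor d\rfloor$ whenever $c$ is integral and $cx\le d$ is valid for $K^t$. The *Chvátal rank* of a valid inequality is the least $t$ for which it is valid for $K^t$.

**Theorem 3.1** *Let $k=2m$, where $m\ge2$ and $n\ge2m+1$. The chord set*

$$Q:=\{(2j-1,2j+1): j=1,\dots,m\}$$

*is 2-liftable, and every lifted cycle inequality with coefficient 2 on $Q$ has Chvátal rank at least $m-1$. In particular, lifted cycle inequalities have unbounded rank.*

**Proof.** The set $C\cup Q$ offers two routes from $2j-1$ to $2j+1$: the chord, and the two-arc detour through $2j$. In a feasible set these three arcs have total weight at most 2, with equality only if a whole route is present. Equality for every $j$ would close a directed cycle. So the weight is at most $2m-1$, and $Q$ is 2-liftable by Lemma 1.1.

For $y\in\{0,\frac12,1\}^m$, define $x(y)$ by putting $y_j$ on both arcs of the $j$th detour, $1-y_j$ on the $j$th chord, and 0 elsewhere. If $\alpha$ has coefficient 2 on $Q$, then $\alpha x(y)=2m$, so every $x(y)$ violates $\alpha x\le 2m-1$. We show by induction on $t$ that

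$$x(y)\in K^t\quad\text{whenever at least $t+2$ coordinates of $y$ equal }\tfrac12 . \tag{1}$$

Taking $y=(\frac12,\dots,\frac12)$ and $t=m-2$ then proves the theorem.

(a) The case $t=0$. Let $h\ge2$ coordinates of $y$ equal $\frac12$. Rounding them all down, and then all up, gives $x(y)=\frac12(z+z')$. Here $z$ and $z'$ are incidence vectors of directed cycles, on node sets $U\subset U'$ with $|U'|=|U|+h$. Each satisfies all constraints of $K$ except the SEC on its own node set, which it exceeds by 1. The other cycle compensates for this excess, since

$$z'(\gamma(U))=|U|-h\le|U|-2,\qquad z(\gamma(U'))=|U'|-h\le|U'|-2 .$$

Hence $x(y)\in K$.

(b) The step from $t$ to $t+1$. Let $y$ have at least $t+3$ coordinates equal to $\frac12$, and let $cx\le d$ be valid for $K^t$, with $c$ integral. The function $f(y):=c\,x(y)$ is affine in $y$ with integer coefficients, and $f(y)\le d$ by induction. If $f(y)$ is an integer, then $f(y)\le\lfloor d\rfloor$. Otherwise $f(y)+\frac12$ is an integer, and some coordinate $y_j=\frac12$ has a nonzero coefficient in $f$. Round that coordinate in the direction that increases $f$, obtaining $y'$. By induction,

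$$f(y)+\tfrac12\le f(y')\le d,$$

so again $f(y)\le\lfloor d\rfloor$. Thus $x(y)\in K^{t+1}$, which proves (1). $\square$

The theorem covers the curtain inequalities of [1] on cycles of even length, since these have coefficient 2 on $Q$. With enough additional nodes, the bound also holds for the stronger relaxation in which all degrees equal 1.

**Corollary 3.2** *If $n\ge3m$, Theorem 3.1 remains true when rank is measured from the subtour elimination polytope, obtained from $K$ by imposing the degree constraints as equations.*

**Proof.** Arrange the nodes outside $C$ in a directed cycle $D$, and choose $m$ distinct arcs $(v_j,v_j')$ of $D$. Extend $x(y)$ by putting $y_j$ on $(v_j,v'_j)$, $1-y_j$ on $(v_j,2j)$ and $(2j,v'_j)$, and 1 on the other arcs of $D$. This changes neither $\alpha x(y)$ nor step (b).

In step (a), each of $z,z'$ is now a pair of disjoint cycles covering $N$, so the degree equations hold. Under these equations, the SEC on $S$ says that the arcs leaving $S$ have total value at least 1. Each of $z,z'$ fails this only on the node sets of its own two cycles, and the other has $h\ge2$ arcs leaving each of those sets. Their average therefore satisfies every SEC. $\square$
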